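# *Exact Robust Stability Analysis of Piecewise Linear LTV Systems with One Uncertain Parameter*

Claude

*Autonomous unpublished manuscript*

***Abstract*** — *Interpolating linearized models along a trajectory produces a linear time-varying (LTV) system that is piecewise linear in time. Ahmed, Khan and Riaz gave sufficient linear matrix inequality (LMI) conditions for the stability of such systems under one constant uncertain parameter. This paper extends their conditions to a hierarchy that is necessary and sufficient, and determines the polynomial degrees it needs. Let $n$ be the state dimension and $\Lambda(\eta)=\log(1/\eta)/\log\log(1/\eta)$. If the system is held constant outside the time grid, one explicit level decides robust stability. For a fixed stable system of this kind, as $\eta\to0$, degrees $(2+o(1))\Lambda$ in time and $(1+o(1))\Lambda$ in the parameter also give the worst-case gain across the grid to accuracy $\eta$. Both constants are optimal in the worst case. If the system is repeated periodically, degrees $(4n+o(1))\Lambda$ and $(2n+o(1))\Lambda$ certify its robust decay rate to accuracy $\eta$. For $n\ge2$, these constants are optimal in the worst case up to a factor that is at most $4$ and tends to $1$ as $n\to\infty$. On the same periodic example, a Lyapunov matrix that is piecewise linear in time needs at least of order $\eta^{-(n-1)}$ pieces.*

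## I. Introduction

The frozen-time eigenvalues of an LTV system are in general a poor guide to its behavior, and its transition matrix is rarely available in closed form. This motivates Lyapunov tests that are convex in the system data. Ahmed, Khan and Riaz [1] gave such tests for systems obtained by linear interpolation over a time grid, with and without a scalar uncertain gain. Their Lyapunov matrix is piecewise linear in time and independent of the gain, and their conditions are sufficient only.

The periodic version of this class has its own literature. Li, Lam, Lu and Kwok [2] obtained sufficient conditions from a continuous time-varying Lyapunov matrix. Matrix polynomial, Bernstein and blossoming techniques for periodic piecewise systems are developed in [3]–[5]. For switched and impulsive systems, time-dependent Lyapunov matrices are computed by grid refinement [6] or by sums of squares [7]. Briat [7] gives exact infinite-dimensional conditions and reports an example in which polynomials outperform grid refinement.

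It is known that polynomial solutions approach the optimum of strictly feasible time-varying and parameter-dependent LMIs [8], [9], but these theorems give no degree. Degree bounds are known for uncertain time-invariant systems [10] and for exponentially stable polynomial vector fields [11]. The closest quantitative idea is that of Bajodek, Gouaisbaut and Seuret [12], who use super-geometric polynomial approximation to bound the order of an exact test for nominal delay systems.

This work makes the conditions of [1] necessary and sufficient, and proves upper and lower degree bounds of the same order. To our knowledge, such bounds have not appeared for this class. The main obstacle is the uncertainty. The solution of the periodic Lyapunov equation has poles in the parameter, and these can approach the uncertainty interval as the margin shrinks. We avoid them by applying the Schur–Cohn form to the monodromy matrix. The lower bounds use Hermite's approximations to exponentials.

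Section II describes the systems and the positivity certificates. Section III contains the LMI conditions and the upper bounds. Section IV gives examples that establish the lower bounds, and Section V concludes.

## II. Piecewise Linear LTV Systems

Let $t_0<\dots<t_N$, $h_k=t_k-t_{k-1}$ and $T=t_N-t_0$. Consider

$$\dot x=[\mathcal A(t)+\delta\mathcal B(t)]x,\qquad x\in\mathbb R^n,\tag{1}$$

where $\delta\in[1/\Delta,\Delta]$ is an unknown constant and $\Delta\ge1$. The matrices $\mathcal A,\mathcal B$ are affine on each $[t_{k-1},t_k]$ and equal $A_k,B_k$ at $t_k$. Two extensions to all $t\in\mathbb R$ are considered.

* **Held system** (the class of [1]): $\mathcal A,\mathcal B$ are constant for $t\le t_0$ and for $t\ge t_N$.
* **Periodic system:** $A_N=A_0$, $B_N=B_0$, and $\mathcal A,\mathcal B$ have period $T$.

The *robust decay rate* $\varepsilon^*$ is the supremum of the real $\varepsilon$ for which there is a constant $C$ such that

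$$|x(t)|^2\le Ce^{-\varepsilon(t-s)}|x(s)|^2$$

for all solutions, all $t\ge s$ and all $\delta$. Robust global uniform exponential stability means $\varepsilon^*>0$.

We write $t=t_{k-1}+\alpha h_k$ and $\delta=\Delta^{-1}+\theta(\Delta-\Delta^{-1})$, with $\alpha,\theta\in[0,1]$. Let $\langle X\rangle_S=X+X^\top$. The spectral norm is $\|\cdot\|$ and the spectral radius is $\rho$. The sum of the norms of the Taylor coefficients of a matrix function is denoted by $\|\cdot\|_1$. For a prescribed real $\varepsilon$, define

$$\begin{aligned}
G_k&=A_k+\delta B_k+\tfrac{\varepsilon}{2}I,& F_k&=h_k[\alpha G_k+(1-\alpha)G_{k-1}],\\
\mathcal L_kP&=\partial_\alpha P+\langle PF_k\rangle_S,& L&=\textstyle\sum_{k=1}^N\|F_k\|_1 .
\end{aligned}$$

Let $\Phi_\delta$ be the transition matrix of (1), and put $M(\theta)=e^{\varepsilon T/2}\Phi_\delta(t_N,t_0)$. This function is entire, and Gronwall's inequality gives $\|M(\theta)\|\le e^{LS}$ for complex $|\theta|\le S$, $S\ge1$. Throughout,

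$$\Lambda(\eta)=\frac{\log(1/\eta)}{\log\log(1/\eta)} .$$

The following known result takes the place of the S-procedure.

**Lemma 1** ([13, Theorem 2.5]; see also [8, Theorem 5]). *Let a real symmetric matrix polynomial of degree at most $q$ be positive semidefinite on $[0,1]$. Then it equals $\Sigma_0+\alpha(1-\alpha)\Sigma_1$ if $q$ is even, and $\alpha\Sigma_0+(1-\alpha)\Sigma_1$ if $q$ is odd. Both summands have degree at most $q$, and each $\Sigma_i$ is a sum of terms $uu^\top$ with $u$ a real vector polynomial.*

Fix a *level* $(d,m)$ of nonnegative integers, and let $d'=\lceil(d+1)/2\rceil$, $m'=\lceil(m+1)/2\rceil$. Let $\mathcal C$ be the cone of matrix polynomials

$$\sum_{i,j\in\{0,1\}}(\alpha-\alpha^2)^i(\theta-\theta^2)^j\,Z_{ij}^\top\Gamma_{ij}Z_{ij},\qquad \Gamma_{ij}\succeq0 .$$

Here $Z_{ij}=z_{ij}\otimes I_n$, and the column $z_{ij}$ lists the monomials in $(\alpha,\theta)$ of bidegree at most $(d'-i,m'-j)$. Membership in $\mathcal C$ is an LMI condition.

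Consider the product of a nonnegative scalar polynomial in one variable and a positive semidefinite matrix polynomial in the other, both on $[0,1]$. By the even case of Lemma 1, it lies in $\mathcal C$ if its bidegree is at most $(d+1,m+1)$. For symmetric $Q=\sum\alpha^i\theta^jQ_{ij}$ of bidegree at most $(d+1,m+1)$, this has two consequences.

* **(C1)** If $Q$ is affine in $\theta$ and $Q\succeq0$ on $[0,1]^2$, then $Q\in\mathcal C$. Indeed, $Q=(1-\theta)Q(\alpha,0)+\theta Q(\alpha,1)$.
* **(C2)** If $c\ge\|Q\|_1$, then $cI+Q\in\mathcal C$. Indeed, with $q_{ij}=\|Q_{ij}\|$,
$$q_{ij}I+\alpha^i\theta^jQ_{ij}=\alpha^i\theta^j(q_{ij}I+Q_{ij})+q_{ij}\left[(1-\alpha^i)+\alpha^i(1-\theta^j)\right]I .$$

## III. Main Results

### A. Robust Stability Conditions

The variables at level $(d,m)$ are a scalar $\sigma>0$ and symmetric matrix polynomials $P_k(\alpha,\theta)$ of bidegree at most $(d,m)$. For $k=1,\dots,N$, the conditions are

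$$-\mathcal L_kP_k-\sigma I\in\mathcal C,\qquad P_k(1,\theta)\succeq\sigma I,\tag{2a}$$

$$P_k(1,\theta)\succeq P_{k+1}(0,\theta).\tag{2b}$$

For a periodic system, $P_{N+1}=P_1$. For a held system, $P_0(\theta)$ and $P_{N+1}(\theta)$ are additional variables of degree at most $m$, independent of $\alpha$, with

$$P_0\succeq P_1(0,\theta),\quad P_{N+1}\succeq\sigma I,\quad \langle P_0G_0\rangle_S\preceq-\sigma I,\quad\langle P_{N+1}G_N\rangle_S\preceq-\sigma I.\tag{2c}$$

Inequalities in $\theta$ alone are imposed on $[0,1]$, and Lemma 1 converts them into LMIs without loss. Thus (2) has $O(N)$ blocks of order $O(n(d+1)(m+1))$.

**Theorem 1.** *Let (1) be held or periodic. The LMIs (2) are feasible at some level if and only if $\varepsilon<\varepsilon^*$. In particular, feasibility at some level with $\varepsilon=0$ is necessary and sufficient for robust global uniform exponential stability.*

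*Proof.* Suppose (2) holds. Let $\mathcal P(t,\delta)=P_k(\alpha,\theta)$ on $[t_{k-1},t_k)$, continued periodically or by $P_0$ and $P_{N+1}$. Put $\mathcal V=e^{\varepsilon t}x^\top\mathcal Px$. On the $k$th interval,

$$\frac{d\mathcal V}{d\alpha}=e^{\varepsilon t}x^\top(\mathcal L_kP_k)x\le-\sigma e^{\varepsilon t}|x|^2.\tag{3}$$

As in [7], integrating backward from $P_k(1,\theta)\succ0$ shows that $P_k\succ0$ on $[0,1]^2$. By compactness and (2c), $c_1I\preceq\mathcal P\preceq c_2I$ for some $c_1,c_2>0$. Hence $\dot{\mathcal V}\le-c\mathcal V$ away from the nodes, with a uniform $c>0$. Since $\mathcal V$ does not increase at the nodes, $\varepsilon^*\ge\varepsilon+c$. The converse is proved in Theorems 2 and 3. ∎

*Remark.* A solution of [1, Theorem 1] solves (2) at level $(1,0)$, with $\mathcal B=0$ and $\varepsilon=\min_k\varepsilon_k$. By (C1), level $(1,0)$ also covers the pointwise Lyapunov inequality derived for [1, Theorem 2]. The end conditions printed in that theorem omit $B_0$ and $B_N$. When $\mathcal B$ is held, they must be included as in (2c).

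Both degree bounds below rest on the next lemma, which propagates a terminal weight across the grid.

**Lemma 2.** *Let $X(\theta)$ be an entire symmetric matrix function that is real and positive semidefinite on $[0,1]$. Assume $\|X(\theta)\|\le e^{4n(LS+1)}$ whenever $|\theta|\le S$ and $S\ge1$. Let $0<\mu\le1$ and $\Omega=\log(1/\mu)+11n+2\log N$. Suppose that, for some $R,S>1$,*

$$(d-1)\log R\ge\Omega+48nLR^2,\qquad m\log S\ge\Omega+48nLS.\tag{4}$$

*Then there are $\sigma>0$ and $P_1,\dots,P_N$ at level $(d,m)$ that satisfy (2a) for all $k$, (2b) for $k<N$, and*

$$P_N(1,\theta)\succeq X,\qquad P_1(0,\theta)\preceq M^\top XM+\mu I\qquad(0\le\theta\le1).\tag{5}$$

*Proof.* Put $\zeta=\mu/(3Ne^{2L})$. Define entire functions $\Pi_N,\dots,\Pi_1$ by the linear differential equations

$$\mathcal L_k\Pi_k=-\zeta I,\qquad\Pi_N(1,\theta)=X+\zeta I,\qquad\Pi_{k-1}(1,\theta)=\Pi_k(0,\theta)+\zeta I .$$

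For $\theta\in[0,1]$, the transition matrices generated by the $F_k$ across the grid have norm at most $e^L$. Variation of constants therefore gives

$$\Pi_k(1,\theta)\succeq\zeta I,\qquad\Pi_1(0,\theta)\preceq M^\top XM+2Ne^{2L}\zeta I.\tag{6}$$

Now take any $R,S\ge1$ and complex $|\alpha|\le R$, $|\theta|\le S$. The same formula gives $\|\Pi_k(1,\theta)\|\le e^{2LS}(\|X(\theta)\|+2N)$. The segment from $1$ to $\alpha$ has length at most $2R$, and $\|F_k\|\le LRS$ on it. Gronwall's inequality yields

$$\|\Pi_k(\alpha,\theta)\|\le\beta(R,S):=5NR\exp(4LR^2S+6nLS+4n).$$

Write $\Pi_k=\sum\Pi_{k,ij}\alpha^i\theta^j$, and let $P_k$ consist of the terms with $i\le d$ and $j\le m$. Take $R,S$ as in (4). Cauchy's estimates with radii $(2R,2)$ for $i>d$, and $(2,2S)$ for $j>m$, give

$$\begin{aligned}
\tau_k&:=\sum_{i>d\text{ or }j>m}(1+i)\|\Pi_{k,ij}\|\le8R^{-d}\beta(2R,2)+8S^{-m}\beta(2,2S)\\
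&\le80Ne^{4n}\left(R^{1-d}e^{44nLR^2}+S^{-m}e^{44nLS}\right)\le160Ne^{4n-\Omega-4L}.
\end{aligned}$$

Since $160e^{-7}<1/6$ and $1+2L\le e^{2L}$, we obtain $(1+2L)\tau_k\le\zeta/2$.

Set $\sigma=\zeta/2$. Then

$$-\mathcal L_kP_k-\sigma I=\sigma I+\mathcal L_k(\Pi_k-P_k).$$

The left side shows that the last term is a polynomial of bidegree at most $(d+1,m+1)$. Its $\|\cdot\|_1$ norm is at most $(1+2L)\tau_k\le\sigma$, so (C2) gives membership in $\mathcal C$. Moreover, $\|\Pi_k-P_k\|\le\zeta/2$ on $[0,1]^2$. The remaining inequalities follow from (6) and the added terms $\zeta I$ at the nodes. ∎

Suppose that $\log(1/\mu)=c\log(1/\eta)+O(1)$ as $\eta\downarrow0$, with $n,N,L$ bounded. The choice $R^2=S=\Lambda(\eta)$ shows that (4) holds with

$$d=(2c+o(1))\Lambda(\eta),\qquad m=(c+o(1))\Lambda(\eta).\tag{7}$$

### B. Held Systems

The stability of a held system depends only on its two end models, which is why a fixed level can be exact. The intermediate models determine how much the state is amplified across the grid. The worst-case squared gain, weighted by $e^{\varepsilon T}$, is

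$$\kappa^*=\max_{0\le\theta\le1}\|M(\theta)\|^2 .$$

To bound it, we add the LMIs

$$P_N(1,\theta)\succeq I,\qquad P_1(0,\theta)\preceq\kappa I.\tag{8}$$

**Theorem 2.** *Let (1) be held.*

*(i) At any level with $d\ge1+4\max_k\|F_k\|_1$ and $m\ge2n-1$, the LMIs (2) are feasible if and only if $\varepsilon<\varepsilon^*$.*

*(ii) Fix the system and $\varepsilon<\varepsilon^*$. Then (2) and (8) are jointly feasible at some level if and only if $\kappa>\kappa^*$. As $\eta=\kappa-\kappa^*\downarrow0$, they are feasible at a level*

$$d=(2+o(1))\Lambda(\eta),\qquad m=(1+o(1))\Lambda(\eta).$$

*Proof.* Feasibility implies $\varepsilon<\varepsilon^*$, as shown above. Assume $\varepsilon<\varepsilon^*$, so that $G_0$ and $G_N$ are Hurwitz for every $\theta\in[0,1]$.

For the two ends we use the classical Hermite form, which also underlies the degree bound of [10]. For a real Hurwitz matrix $G$ with characteristic polynomial $\chi$, put

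$$\frac{\chi(z)\chi(w)-\chi(-z)\chi(-w)}{z+w}=\sum_{i,j<n}H_{ij}z^iw^j,\qquad Y=\sum_{i,j<n}H_{ij}(G^i)^\top G^j .$$

By the Cayley–Hamilton theorem, $\langle YG\rangle_S=-\chi(-G)^\top\chi(-G)\prec0$, and so $Y\succ0$. The matrix $Y$ is a homogeneous polynomial of degree $2n-1$ in the entries of $G$. Applying this to $G_0$ and $G_N$ gives $Y_0(\theta)$ and $Y_N(\theta)$ of degree at most $2n-1$.

(i) Take $\sigma=1$ and $P_k=p_k(2-\alpha)^dI$, with constants $p_k\ge1$. On $[0,1]^2$,

$$-\mathcal L_kP_k=p_k(2-\alpha)^{d-1}\left[dI-(2-\alpha)\langle F_k\rangle_S\right]\succeq I,$$

so (2a) follows from (C1). Let $P_{N+1}$ be a large multiple of $Y_N$, choose $p_N\ge\max_\theta\|P_{N+1}\|$, and set $p_k=2^dp_{k+1}$. Finally, let $P_0$ be a sufficiently large multiple of $Y_0$. Then (2b) and (2c) hold.

(ii) By (3) and (2b), any solution has $P_1(0,\theta)\succ M^\top P_N(1,\theta)M$. Hence (8) forces $\kappa>\kappa^*$.

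Conversely, apply Lemma 2 with $X=I$, $\mu=\min(1,\eta)$ and $m\ge2n-1$. Then (5) implies (8). Let $P_0$ be a large multiple of $Y_0$ and $P_{N+1}$ a small positive multiple of $Y_N$. After decreasing $\sigma$, all of (2) holds. The degrees follow from (7) with $c=1$. ∎

### C. Periodic Systems

Now every interval affects stability. We need a Lyapunov matrix for $M(\theta)$ that has no poles in $\theta$ and has a controlled lower bound. The Lyapunov property of the Schur–Cohn form is classical [14]. The following lemma adds the estimates required here.

**Lemma 3.** *There is a symmetric matrix $\mathcal X(W)$, polynomial with real coefficients in the entries of $W\in\mathbb C^{n\times n}$, with the following properties. If $\|W\|\le g$ and $g\ge1$, then $\|\mathcal X(W)\|\le(2g)^{4n}$. If $W$ is real and $\rho(W)\le\varrho<1$, then*

$$W^\top\mathcal X(W)W\preceq\mathcal X(W),\qquad\mathcal X(W)\succeq(1-\varrho)^{2n-1}I .$$

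*Proof.* Let $\chi(z)=\det(zI-W)$ and $\tilde\chi(z)=\det(I-zW)$. Define

$$\frac{\tilde\chi(z)\tilde\chi(w)-\chi(z)\chi(w)}{1-zw}=\sum_{i,j<n}H_{ij}z^iw^j,\qquad\mathcal X=\sum_{i,j<n}H_{ij}(W^i)^\top W^j .$$

The quotient is a polynomial because the numerator vanishes when $zw=1$. The absolute values of the numerator's coefficients sum to at most $2(2g)^{2n}$. On expanding $(1-zw)^{-1}$, each coefficient contributes to at most $n$ of the $H_{ij}$. Hence $\|\mathcal X\|\le2n(2g)^{2n}g^{2n-2}\le(2g)^{4n}$.

Let $W$ be real with $\rho(W)\le\varrho<1$. The Cayley–Hamilton theorem gives

$$\mathcal X-W^\top\mathcal XW=\tilde\chi(W)^\top\tilde\chi(W)\succeq0,$$

and therefore $x^\top\mathcal Xx=\sum_{k\ge0}|\tilde\chi(W)W^kx|^2$.

Expand $1/\tilde\chi(z)=\sum_k\gamma_kz^k$, a series with radius of convergence greater than one. Then $x=\sum_k\gamma_k\tilde\chi(W)W^kx$, so the Cauchy–Schwarz inequality gives $|x|^2\le(\sum_k\gamma_k^2)\,x^\top\mathcal Xx$.

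By Parseval's identity, $\sum_k\gamma_k^2$ is the mean of $\prod_i|1-\lambda_iz|^{-2}$ over $|z|=1$, where the $\lambda_i$ are the eigenvalues of $W$. Each factor is at most $(1-\varrho)^{-2}$, and the first has mean $(1-|\lambda_1|^2)^{-1}\le(1-\varrho)^{-1}$. Thus $\sum_k\gamma_k^2\le(1-\varrho)^{-(2n-1)}$. ∎

**Theorem 3.** *Let (1) be periodic, let $\eta=\varepsilon^*-\varepsilon>0$, and put $\eta_0=\min(1,\eta T)$. The LMIs (2) are feasible whenever*

$$\min(d,m)\ge400\left[n\left(1+L+\log(1/\eta_0)\right)+\log N\right].\tag{9}$$

*For a fixed system, as $\eta\downarrow0$, they are feasible at a level*

$$d=(4n+o(1))\Lambda(\eta),\qquad m=(2n+o(1))\Lambda(\eta).\tag{10}$$

*Proof.* Put $\varrho=e^{-\eta_0/4}$, so that $1-\varrho\ge\eta_0/5$. Applying the definition of $\varepsilon^*$ over many periods gives $\rho(M(\theta))\le e^{-\eta T/2}\le\varrho^2$ on $[0,1]$.

Define $X(\theta)=\mathcal X(M(\theta)/\varrho)$. This function is entire. Since $2e^{1/4}<e$, Lemma 3 shows that it has the growth required in Lemma 2. On $[0,1]$, the same lemma gives

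$$X-M^\top XM\succeq(1-\varrho^2)X\succeq\mu I,\qquad\mu=(\eta_0/5)^{2n}.$$

If (4) holds, the polynomials of Lemma 2 therefore satisfy

$$P_N(1,\theta)\succeq X\succeq M^\top XM+\mu I\succeq P_1(0,\theta),$$

which is the one remaining condition of (2). Inequality (9) implies (4) with $R=S=e$. The degrees (10) follow from (7) with $c=2n$. ∎

*Remark.* By (9), an LMI of size polynomial in $n$, $N$, $L$ and $\log(1/\eta_0)$ suffices. The transition matrix appears only in the proof and is not needed to set up (2).

*Remark.* The gain margin is recovered at a rate of the same order. Suppose the periodic system is stable at $\delta=1$, and that the supremum $\Delta^*$ of the robustly stable values of $\Delta$ is finite. With $\Phi=\Phi_\delta(t_N,t_0)$, the function $f(\delta)=\det(I-\Phi\otimes\Phi)$ is entire and has no zero in $(1/\Delta^*,\Delta^*)$. Hence $|f|\ge c(\Delta^*-\Delta)^p$ on $[1/\Delta,\Delta]$ for some $c,p>0$ and all $1\le\Delta<\Delta^*$. On that interval, also $|f|\le2^{n^2}(1-\rho(\Phi)^2)$. The proof above then applies with $\varepsilon=0$ and $\eta_0$ proportional to $(\Delta^*-\Delta)^p$. So degrees $O(\Lambda(\Delta^*-\Delta))$ certify the margin $\Delta$ as $\Delta\uparrow\Delta^*$.

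## IV. An Illustrative Example

This section shows that the degrees above cannot be substantially reduced. Fix $n\ge2$, $\Delta>1$ and $\lambda>0$. Let $v_0,\dots,v_{n-1}$ be the standard basis, and let $w_j=v_0+v_{n-j}$ for $1\le j<n$. Define matrices $J$ and $E$ by

$$Jv_i=v_{i+1}\ \ (i<n-1),\qquad Jv_{n-1}=0,\qquad Ev_0=0,\qquad Ew_j=-jw_j .$$

Consider the system of period $8$ with

$$\mathcal A(t)=-\lambda I+a(t)J,\qquad\mathcal B(t)=b(t)E,\tag{11}$$

where $a$ and $b$ interpolate the following values linearly.

| $t_k$ | 0 | 1 | 2 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $a$ | 0 | 0 | 0 | 0 | 0 | 0 | 1 | 0 |
| $b$ | 0 | 1 | 1 | −1 | −1 | 0 | 0 | 0 |

Put $\omega(t)=\int_0^tb$. Then $\omega(t)=t-\frac12$ on $[1,2]$, $\omega(t)=2-\frac12(t-3)^2$ on $[2,4]$, and $\omega(6)=0$. Consequently,

$$\Phi_\delta(t,0)=e^{-\lambda t}e^{\delta\omega(t)E}\quad(0\le t\le6),\qquad\Phi_\delta(8,0)=e^{-8\lambda}e^J,\qquad\varepsilon^*=2\lambda .$$

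Call an $8$-periodic $\mathcal P(t,\delta)\succ0$ a *Lyapunov matrix of rate $\varepsilon$* if $e^{\varepsilon t}x^\top\mathcal Px$ is nonincreasing along all solutions. Jumps are allowed. Every solution of (2) gives such a matrix, but the definition does not depend on how positivity is certified. Let

$$c_n=\max_{1\le r<n}\frac{r(n-r)}{r+1}\ \ge\ \max\left\{\frac{n-1}{2},\ n-2\sqrt n\right\},$$

where $r$ is an integer. The two lower estimates come from $r=1$ and $r=\lceil\sqrt n\rceil-1$.

**Theorem 4.** *Let $\mathcal P$ be a Lyapunov matrix of rate $\varepsilon^*-\eta$ for (11). The following hold as $\eta\downarrow0$, uniformly in $\lambda$.*

*(i) If $\mathcal P(t,1)$ is a polynomial of degree at most $d$ on $(2,4)$, then $d\ge(4c_n-o(1))\Lambda(\eta)$.*

*(ii) If $\mathcal P(1,\delta)$ is a polynomial of degree at most $m$ in $\delta$, then $m\ge(2c_n-o(1))\Lambda(\eta)$.*

*(iii) If $\mathcal P(t,1)$ is piecewise polynomial on any finite partition of the period, with degrees $q_i$, then $\sum_i(q_i+1)\ge(2c_n-o(1))\Lambda(\eta)$.*

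*(iv) If $\mathcal P(t,1)$ is piecewise linear, it has at least $c\,\eta^{-(n-1)}$ pieces per period, where $c>0$ depends only on $n$.*

The proof uses a lower bound for simultaneous approximation of exponentials. Its argument follows the determinant method of Hermite and Mahler [15].

**Lemma 4.** *For each integer $r\ge1$ there is a constant $C$ with the following property. Let $\mathcal I\subset[0,2]$ be a closed interval of length $0<h\le1$, let $\nu\ge1$ be an integer, and let $u_0,\dots,u_r$ be real polynomials of degree less than $r\nu$. Then*

$$\max_{\mathcal I}|u_0|\le(C\nu/h)^{(r+1)\nu-1}\max_{1\le j\le r}\,\max_{s\in\mathcal I}|u_j(s)-e^{js}u_0(s)| .$$

*Proof.* All constants depend only on $r$. After translating $s$ and rescaling the $u_j$ by bounded factors, we may take $\mathcal I=[0,h]$. Put $D=(r+1)\nu$, $f_j=u_j-e^{js}u_0$ and $\xi=\max_j\max_{\mathcal I}|f_j|$. For a power series $g=\sum g_ks^k$, use the submultiplicative norm $|g|_*=\sum|g_k|(12\nu)^k$. Let $U=\max_j|u_j|_*$.

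For $0\le i,j\le r$, define the polynomials

$$a_{ij}(s)=\operatorname*{Res}_{z=j}\frac{e^{s(z-j)}}{(z-i)\prod_{l=0}^r(z-l)^\nu}.$$

The denominator has degree $D+1$, so summing the residues gives $\sum_ja_{ij}(s)e^{js}=O(s^D)$ at $s=0$. For $j\ne i$, $\deg a_{ij}<\nu$. The polynomial $a_{ii}$ has degree $\nu$ and leading coefficient $1/(\nu!\prod_{l\ne i}(i-l)^\nu)$.

Thus $\det(a_{ij})$ has degree $D$. Adding $e^{js}$ times column $j$ to column $0$, for each $j\ge1$, shows that it vanishes to order $D$. Hence $\det(a_{ij})=\gamma s^D$, where $\gamma$ is the product of those leading coefficients, and $|\gamma|(12\nu)^D\ge(r!)^{-D}$. Integration over $|z-j|=\frac12$ gives $|a_{ij}|_*\le2^De^{6\nu}$.

Let $\bar f_j$ be the part of $f_j$ of degree less than $D$. The polynomial $y_i=\sum_ja_{ij}u_j$ has degree less than $D$ and equals $\sum_ja_{ij}\bar f_j+O(s^D)$. So $|y_i|_*\le\sum_j|a_{ij}|_*|\bar f_j|_*$. Cramer's rule expresses $\gamma s^Du_j$ through the $y_i$ and the cofactors of $(a_{ij})$, which yields

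$$U\le C_1^\nu\max_j|\bar f_j|_*.\tag{12}$$

We have $|f_j|_*\le2e^{12r\nu}U$. For $K\ge D$, the Taylor polynomial of $f_j$ of degree $K$ is therefore bounded on $[0,h]$ by $\xi+2e^{12r\nu}(h/(12\nu))^KU$. By Bernstein's ellipse inequality, a polynomial of degree $K$ bounded by $1$ on $[0,h]$ is bounded by $(3+\sqrt8)^K\le6^K$ on the disc $|s|\le h$. Its $k$th coefficient is then at most $6^Kh^{-k}$. Hence

$$|\bar f_j|_*\le D\,6^K(12\nu/h)^{D-1}\xi+2De^{12r\nu}12^D2^{-K}U .$$

Take $K=K_0\nu$, with $K_0$ depending only on $r$ and so large that the last term contributes at most $U/2$ in (12). Since $D-1\ge\nu$, this gives $U\le(C\nu/h)^{D-1}\xi$. Finally, $\max_{\mathcal I}|u_0|\le U$. ∎

*Proof of Theorem 4.* Let $\eta\le1$. The constants $C$ below depend only on $n$ and $\Delta$.

*Step 1: $\mathcal P$ is nearly singular in moving directions.* Fix $\delta$, and put $X=\mathcal P(0,\delta)$ and $|y|_X^2=y^\top Xy$. With $y=e^{\lambda t}x$, the quantity $e^{-\eta t}y^\top\mathcal Py$ is nonincreasing. Over one period, this gives $\|e^J\|_X\le e^{4\eta}$ in the induced norm.

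Let $\ell=\lceil1/\eta\rceil$. For $0\le i<n$, the matrices $e^{i\ell J}=\sum_{j<n}i^j(\ell J)^j/j!$ have $X$-norm at most $e^{8n}$. Inverting this Vandermonde system gives $\|J^j\|_X\le C\eta^j$, and in particular $\|e^{-J}\|_X\le C$.

Let $0\le t\le6$ and $s=\delta\omega(t)$. The solution with $y(0)=v_0$ has $y(t)=v_0$ and $y(8)=e^Jv_0$. Therefore

$$v_0^\top\mathcal P(t,\delta)v_0\ge e^{-8}|e^Jv_0|_X^2\ge|v_0|_X^2/C .$$

The solution with $y(0)=v_{n-j}=J^{n-j}v_0$ has $y(t)=g_j(s):=e^{-js}w_j-v_0$. Comparing its values at times $0$ and $t$, we obtain

$$g_j(s)^\top\mathcal P(t,\delta)g_j(s)\le C\eta^{2(n-j)}\,v_0^\top\mathcal P(t,\delta)v_0,\qquad1\le j<n.\tag{13}$$

*Step 2: the consequence for polynomials.* Let $Q(s)$ be a symmetric matrix polynomial of degree at most $q$. Suppose it is positive definite and satisfies (13), in place of $\mathcal P$, on an open interval in $[0,2]$ of length $h\le1$. We claim that, for $1\le r<n$,

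$$\eta^{-(n-r)}\le(C\nu/h)^{(r+1)\nu-1},\qquad\nu=\lfloor q/(2r)\rfloor+1.\tag{14}$$

Apply Lemma 1 on the rescaled interval and factor the two Gram matrices. This writes $Q$ as a sum of at most $2n(q+1)$ terms $\varphi\,uu^\top$ with $\deg u\le q/2<r\nu$. On the closed middle half $\mathcal I$ of the interval, each weight satisfies $3/16\le\varphi\le1$.

Let $p=\max_{\mathcal I}v_0^\top Qv_0>0$. For one of the terms, $u_0=u^\top v_0$ satisfies

$$\max_{\mathcal I}|u_0|^2\ge\frac{p}{2n(q+1)}.$$

For this term put $u_j=u^\top w_j$, so that $u^\top g_j=e^{-js}(u_j-e^{js}u_0)$. All terms of the sum are positive semidefinite, so (13) gives

$$\max_{\mathcal I}|u_j-e^{js}u_0|\le C\eta^{n-r}\sqrt p,\qquad1\le j\le r.$$

Lemma 4 now gives (14). The factor $\sqrt{q+1}\le\sqrt{2r\nu}$ is absorbed by enlarging $C$.

*Step 3: the four bounds.* Choose $r$ attaining $c_n$. For fixed $h$, (14) implies

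$$(n-r)\log(1/\eta)\le\left(\frac{r+1}{2r}\,q+r\right)\log\big(C(q+1)\big).\tag{15}$$

Either $q\ge\log(1/\eta)$, or the last logarithm is at most $(1+o(1))\log\log(1/\eta)$. In both cases $q\ge(2c_n-o(1))\Lambda(\eta)$.

For (i), the average $\frac12[\mathcal P(3+\tau,1)+\mathcal P(3-\tau,1)]$ is a polynomial of degree at most $d/2$ in $s=2-\tau^2/2$. It satisfies (13) on $(\frac32,2)$, because (13) is linear in $\mathcal P$ and both times give the same $s$.

For (ii), take $Q(s)=\mathcal P(1,2s)$ on $(\frac1{2\Delta},\frac12)$.

For (iii), take $\delta=1$ and $s=t-\frac12$ with $t\in(1,2)$. Let $K=\sum_i(q_i+1)$. The pieces meet $(1,2)$ in intervals whose lengths $h_i$ sum to one, so some piece has $(q_i+1)/h_i\le K$. For that piece, (14) implies (15) with $K$ in place of $q$.

For (iv), use (14) on the same intervals with $q=r=\nu=1$. Each of them has length at most $C\eta^{n-1}$. ∎

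*Remark.* Since $n/c_n\le4$ and $n/c_n\to1$, both constants in (10) are asymptotically optimal for large $n$. The bounds also apply to the plain stability test, by taking $\varepsilon=0$ and $\eta=2\lambda$. In particular, for small $\lambda$ the system (11) is robustly stable, but by (ii) it has no periodic Lyapunov matrix independent of $\delta$.

A scalar variant of the example shows that the constants for held systems are exact.

**Theorem 5.** *For each $\Delta>1$ there is a robustly stable scalar held system such that, with $\varepsilon=0$ and $\eta=\kappa-\kappa^*\downarrow0$, feasibility of (2) and (8) requires $d\ge(2-o(1))\Lambda(\eta)$ and $m\ge(1-o(1))\Lambda(\eta)$.*

*Proof.* Use the nodes $0,1,2,4,5,6$ and $\mathcal B=b$. Let $\mathcal A$ equal $-1$ at the two end nodes and $0$ at the others. Then $\varepsilon^*=2$ and $\kappa^*=e^{-2}$. The solution with $x(0)=1$ has $x(t)^2=e^{-1+2s}$ on $[1,5]$, where $s=\delta\omega(t)\ge0$.

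Monotonicity of $\mathcal Px^2$ and (8) give $\kappa^*\le\mathcal Px^2\le\kappa^*+\eta$ there. Hence $|\mathcal P-e^{-1-2s}|\le e\eta$. The substitutions used for (i) and (ii) above now produce polynomials of degrees at most $q=\lfloor d/2\rfloor$ and $q=m$, respectively. Each approximates $e^{-1-2s}$ within $e\eta$ on a fixed interval in $[0,2]$, of length $h$ say.

The finite difference of order $q+1$ with step $h/(q+1)$ annihilates the polynomial. Therefore

$$e^{-5}\left(1-e^{-2h/(q+1)}\right)^{q+1}\le2^{q+1}e\eta .$$

This gives $\log(1/\eta)\le(q+1)\log(C(q+1))$, and so $q\ge(1-o(1))\Lambda(\eta)$. ∎

## V. Conclusion

For held and periodic piecewise linear LTV systems with one constant uncertain parameter, the sufficient conditions of [1] extend to an exact LMI hierarchy. In the held case, one explicit level decides robust stability, and the worst-case degrees for computing the gain across the grid are determined to leading order. In the periodic case, the worst-case degrees are of order $n\Lambda(\eta)$ as $\eta\to0$, whereas piecewise linear Lyapunov matrices can require a number of pieces that grows as a power of $1/\eta$. The exact constant for a fixed $n$ in the periodic case, and the extension to several uncertain parameters, are not settled here.
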